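# When Top-k Loses to Random-k: Lower Bounds for Sparsified Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed SGD with Top-$k$ sparsification and error compensation (TopK-SGD) usually trains faster than its Random-$k$ counterpart (RandK-SGD). Shi et al. (2019) attribute this to bell-shaped gradients, which raise the contraction factor $\delta$ of Top-$k$ from $k/d$ to about $2k/d$. We determine how far such an argument can go. For any $\delta\in[k/d,1/5]$, small $\varepsilon$ and large $k$, we construct a smooth non-convex problem with Gaussian noise and $P$ statistically identical workers. On it, Top-$k$ contracts by $\delta$ at every step, yet TopK-SGD needs $\Omega(\delta^{-1/2}\varepsilon^{-3})$ iterations to reach gradient norm $\varepsilon$. This holds for every $P$ and all nonnegative adaptive learning rates and server momenta, and it matches the corresponding term of the best known upper bound. Hence worst-case linear speedup begins only after order $P^3/\delta^2$ iterations, and at $\delta=2k/d$ RandK-SGD can be $\Omega(\sqrt P)$ times faster. We then study Gaussian noise with independent coordinates of prescribed variances, on well-conditioned Polyak–Łojasiewicz objectives, again for small $\varepsilon$ and large $k$. Where RandK-SGD is guaranteed to scale to $P_0$ workers, TopK-SGD does too, up to logarithms, if the noise histogram is Gaussian. If the histogram is Laplace, which is more compressible, and $d/k\ge100$, it scales only to about $P_0^{2/3}$ workers.

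## 1 Introduction

In synchronous distributed SGD (Dense-SGD), $P$ workers compute stochastic gradients $g_t^p$ of a loss $f:\mathbb R^d\to\mathbb R$, and the model moves by

$$x_{t+1}=x_t-\frac{\eta_t}{P}\sum_{p=1}^P g_t^p. \tag{1}$$

Sparsification lets each worker send only $k$ of the $d$ coordinates and keep the others in a residual $e_t^p$, with $e_0^p=0$:

$$u_t^p=g_t^p+e_t^p,\qquad e_{t+1}^p=u_t^p-\mathrm{Comp}_k(u_t^p),\qquad x_{t+1}=x_t-\frac{\eta_t}{P}\sum_{p=1}^P\mathrm{Comp}_k(u_t^p). \tag{2}$$

The operator $\mathrm{Top}_k$ selects the $k$ entries of largest magnitude, and $\mathrm{Rand}_k$ selects $k$ entries uniformly at random. We write $c=d/k$. Convergence proofs for TopK-SGD rest on the contraction inequality

$$\|u_t^p-\mathrm{Top}_k(u_t^p)\|^2\le(1-\delta)\|u_t^p\|^2. \tag{3}$$

It always holds with $\delta=1/c$, a value that $\mathrm{Rand}_k$ also attains in expectation.

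Shi et al. (2019) observed bell-shaped gradient histograms in neural network training. Under a shape assumption, they improved the factor in (3) to $(1-k/d)^2$. They deduced that TopK-SGD catches up with Dense-SGD after order $1/\delta^2$ iterations, offered this as the reason it beats RandK-SGD, and proposed finding a larger $\delta$ from the exact shape.

Their estimate does not track $P$. For identical workers, smoothness $L$, initial gap $\Delta$ and noise variance $\sigma^2$, the best general guarantee we know of is that of Stich (2020):

$$T=O\!\left(\frac{L\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{P\varepsilon^2}+\frac{\sigma}{\sqrt\delta\,\varepsilon}+\frac1\delta\right]\right). \tag{4}$$

The middle term does not decrease with $P$. It comes from bounding the average residual by the individual residuals, and it is absent for RandK-SGD. Since independent symmetric noise should cancel across workers, one might expect it to be an artifact for TopK-SGD too. We prove that it is necessary.

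**Contributions.** (1) We prove the middle term of (4) as a lower bound for TopK-SGD, for $k/d\le\delta\le1/5$, small $\varepsilon$ and large $k$. One instance with Gaussian noise defeats all nonnegative learning-rate and server-momentum rules (Theorem 1). This settles the worst-case complexity in that range. It also shows that RandK-SGD can be $\Omega(\sqrt P)$ times faster even when the bound of Shi et al. holds at every step. (2) For Gaussian noise with independent coordinates, we replace the last two terms of (4), up to logarithms, by a quantity that depends on the share of low-variance coordinates (Theorem 2). (3) We show that this quantity is necessary, up to logarithms, on well-conditioned quadratics, provided $k$ is large, the noise is spread out, and the quantity exceeds $c$ by a polylogarithmic factor (Theorem 3).

## 2 Related Work

**Gradient Sparsification.** Error compensation was analyzed by Stich et al. (2018), Alistarh et al. (2018), Karimireddy et al. (2019), and Stich & Karimireddy (2020). Our upper bounds use their virtual iterates. Besides proving (4), Stich (2020) observed that the middle term disappears for linear compressors. Our bound for RandK-SGD is a version of that observation. Sahu et al. (2021) argued that $\mathrm{Top}_k$, though optimal for one step, need not minimize the error over a whole run.

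**Lower Bounds.** Arjevani et al. (2023) established the statistical term in (4). Huang et al. (2022) proved the first and third terms for general algorithms with a worst-case contractive compressor, and nearly attained them with a different algorithm. Berg Thomsen et al. (2026) gave tight rates for error feedback with exact gradients, strongly convex losses and worst-case compressors. Glasgow et al. (2022) proved that an analogous $P$-independent term is necessary for local SGD. We know of no earlier proof that the middle term of (4) is necessary for TopK-SGD. Our objective adapts the chain functions of Carmon et al. (2020). The new ingredient is that each link requires a sign reversal, which $\mathrm{Top}_k$ transmits slowly.

**Gradient Distribution.** Beznosikov et al. (2020) compared $\mathrm{Top}_k$ and $\mathrm{Rand}_k$ on a single vector with random entries. Abdelmoniem et al. (2021) fitted Laplace and related laws to gradients in order to estimate thresholds. Our concern is the effect of the distribution on the iteration count. The general idea that noise makes a quantizer nearly linear on average is classical dithering (Schuchman, 1964).

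## 3 Study on Residuals

### 3.1 Gradient Distribution

Throughout, $\nabla f$ is $L$-Lipschitz, $x_0=0$, and $f(0)-\inf f\le\Delta$. Write $m_t=\nabla f(x_t)$ and $g_t^p=m_t+\xi_t^p$. Given the past, the $\xi_t^p$ are i.i.d. across workers, with mean zero and $\mathbb E\|\xi_t^p\|^2\le\sigma^2$. $\mathrm{Top}_k$ breaks ties by index. $\mathrm{Rand}_k$ draws fresh index sets at each step, either shared or separate across workers.

A method *reaches accuracy* $\varepsilon$ if it returns an iterate $\hat x$, chosen from what it has observed, with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. We assume $\varepsilon^2\le\min\{\sigma^2,L\Delta/8\}$. The letter $C$ denotes sufficiently large absolute constants.

In the **Gaussian model**, the $\xi_t^p$ are i.i.d. $\mathcal N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2))$ with $\sum_i\sigma_i^2=\sigma^2$. The expected histogram of the noise is then $\frac1d\sum_i\mathcal N(0,\sigma_i^2)$, which is symmetric and unimodal. Coordinates with $\sigma_i=0$ contribute an atom at its peak.

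Our upper bounds can exploit the Polyak–Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge2\mu(f-\inf f)$, where $0\le\mu\le L$. The case $\mu=0$ imposes nothing. Put

$$\Gamma=\frac L\mu\log\Big(1+\frac{\mu\Delta}{\varepsilon^2}\Big)\quad(\mu>0),\qquad\Gamma=\frac{L\Delta}{\varepsilon^2}\quad(\mu=0).$$

**From residuals to convergence.** Let $\bar e_t=\frac1P\sum_pe_t^p$. Suppose there are $K\ge1$ and $V>0$ such that, for every constant learning rate and all $t<T$,

$$\mathbb E\|\bar e_t\|^2\le V+K\sum_{r<t}(1-1/K)^{t-1-r}\,\mathbb E\|m_r\|^2. \tag{5}$$

Then (2), with a suitable constant learning rate, reaches accuracy $\varepsilon$ whenever

$$T\ge C\,\Gamma\left[\frac{\sigma^2}{P\varepsilon^2}+\frac{\sqrt V}{\varepsilon}+K\right]. \tag{6}$$

Under (3), one may take $K=2/\delta$ and $V=2\sigma^2/\delta$, which recovers (4). For RandK-SGD, one may take $K=4c$ and $V=2c\sigma^2/P$, which gives

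$$T_{\mathrm{RandK}}=O\!\left(\Gamma\left[\frac{\sigma^2}{P\varepsilon^2}+c\right]\right). \tag{7}$$

Appendix A.1 proves these standard facts.

### 3.2 Theoretical Analysis and Results

We prove our lower bounds for a more general server update:

$$v_t=\beta_tv_{t-1}+\frac1P\sum_p\mathrm{Top}_k(u_t^p),\qquad x_{t+1}=x_t-\eta_tv_t,\qquad v_{-1}=0. \tag{8}$$

The scalars $\eta_t,\beta_t\ge0$ may depend on all stochastic gradients seen so far. The residuals evolve as in (2).

The instance has three blocks of coordinates. A *noise block* holds the selection threshold within a narrow band. A *lever block* must accumulate gradient for a long time before its messages can change sign. A *chain block* advances by one link each time the lever changes sign.

**The objective.** For $z\in\mathbb R^N$, set $z_0=3$ and define

$$\mathcal S=\{z\ge0:\ z_n>0\Rightarrow z_{n-1}>2\text{ for }1\le n\le N\}.$$

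Appendix A.2 constructs a smooth function $F(y,z)$ on $\mathbb R\times\mathbb R^N$ with the following properties, where $C_0$ is an absolute constant.

- **(F1)** Everywhere, $\|\nabla^2F\|\le C_0$ and $|\partial_yF|\le C_0$. Also $F(0)-\inf F\le3N$.
- **(F2)** If $z\in\mathcal S$, then $\partial_{z_n}F\le0$ for all $n$. If moreover $z_n=0$ and $\partial_{z_n}F\ne0$, then $z_{n-1}>2$ and $(-1)^ny>0$.
- **(F3)** If $z\in\mathcal S$ and $z_N=0$, then $\|\nabla F\|\ge1/C_0$.

Assume that

$$\frac kd\le\delta\le\frac15,\qquad \varepsilon^2\le\frac{\min\{L\Delta,\ \delta\sigma^2\}}{C},\qquad k\ge C\Big(\frac{L\Delta}{\varepsilon^2}+\log\frac{P\sigma}{\varepsilon}\Big). \tag{9}$$

The noise, lever and chain blocks have respective sizes

$$d_1=\lceil5k/3\rceil,\qquad d_2=\lfloor k/(2\delta)\rfloor,\qquad N=\lfloor L\Delta/(12C_0^3\varepsilon^2)\rfloor.$$

By (9), $2\le N\le k/100$ and $d_1+d_2+N\le k/\delta\le d$. Each noise coordinate has standard deviation $\nu=\sigma/\sqrt{d_1}$, and all other coordinates are noiseless. Define

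$$f(x)=\frac{4C_0^3\varepsilon^2}{L}F(y,z),\qquad(y,z)=\frac{L}{2C_0^2\varepsilon}\Big(\frac1{\sqrt{d_2}}\sum_{i\in\text{lever}}x_i,\ x_{\text{chain}}\Big).$$

Then $f$ is $L$-smooth, its initial gap is at most $\Delta$, and $\|\nabla f\|=2C_0\varepsilon\|\nabla F\|$. Every $u_t^p$ has at most $k/\delta$ nonzero entries, so (3) always holds.

At step $t$, all lever coordinates of all workers receive the same gradient entry $a_t$, with $|a_t|\le\gamma:=2C_0^2\varepsilon/\sqrt{d_2}$. Put

$$\tau=\frac{\nu}{10\gamma}=\Theta\Big(\frac{\sigma}{\sqrt\delta\,\varepsilon}\Big),\qquad h=\Big\lceil\frac{40d_2}{k}\Big\rceil=\Theta(1/\delta),\qquad T_*=(N-1)\tau.$$

The condition $\varepsilon^2\le\delta\sigma^2/C$ ensures that $\gamma h\le0.05\nu$.

**The selection threshold.** Here an entry "exceeds" a level if its magnitude does. Let $\mathcal E$ be the event that, for all workers $p$ and steps $t\le T_*$:

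- **(E1)** At least $k$ noise entries of $u_t^p$ exceed $0.5\nu$.
- **(E2)** If $\|e_t^p\|_\infty\le0.9\nu$, then at most $0.96k$ noise entries of $u_t^p$ exceed $0.85\nu$.

Given the past, the noise entries are independent $\mathcal N(e_{t,i}^p,\nu^2)$. For a standard normal $G$, the probability $\Pr(|a+G|>b)$ increases with $|a|$, and

$$\Pr(|G|>0.5)>0.617,\qquad\Pr(|0.9+G|>0.85)<0.561.$$

Moreover $0.6d_1\ge k$ and $0.57d_1\le0.96k$. Hoeffding's inequality therefore bounds the failure probability for each $(p,t)$ by $2\exp(-2(0.009)^2d_1)$. A union bound and (9) give $\Pr(\mathcal E)\ge0.9$. We work on $\mathcal E$ from now on.

We claim that, for all $p$ and $t\le T_*$,

$$|u_{t,i}^p|\le0.9\nu\ \text{ for every lever coordinate }i,\qquad\|e_{t+1}^p\|_\infty\le0.9\nu. \tag{10}$$

Assume this holds before step $t$, and suppose a lever entry of $u_t^p$ exceeds $0.9\nu$. A lever entry restarts from zero when selected and changes by at most $\gamma$ per step. Hence $t\ge h$, and in each of the preceding $h$ steps this entry exceeded $0.85\nu$ without being selected.

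In those steps, all $k$ entries selected by worker $p$ exceeded $0.85\nu$. By (E2) and $N\le0.01k$, at least $0.03k$ of them per step were lever entries. Since $0.03kh>d_2$, some lever coordinate was selected twice. Its second value had magnitude at most $\gamma h<0.85\nu$, a contradiction.

This proves the first part of (10). By (E2), fewer than $k$ entries of $u_t^p$ now exceed $0.9\nu$. All of them are selected, which proves the second part.

**Delay between sign changes.** Each lever entry at step $t$ equals $a_{r+1}+\dots+a_t$, where $r<t$ is its last selection time, or $-1$ if there is none. Take two entries, possibly at different workers, with last selection times $r<r'$. They differ by $a_{r+1}+\dots+a_{r'}$, which is the value the first entry had at step $r'$. By (10), any two lever entries at the same step thus differ by at most $0.9\nu$.

Suppose some worker sends a positive lever entry at step $t$. By (E1), it is larger than $0.5\nu$. Every lever entry at every worker is therefore larger than $-0.4\nu$ at step $t$, and larger than $-0.4\nu-\gamma(t'-t)$ at any step $t'\ge t$. By (E1), a negative entry can be sent only when it is below $-0.5\nu$. The same argument applies with the signs reversed, so

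$$\text{lever messages of opposite signs are more than }\tau\text{ steps apart.} \tag{11}$$

**Convergence bound of TopK-SGD.** We show by induction that $z$ stays in $\mathcal S$. While it does, (F2) makes the chain entries of $g_t^p$, $u_t^p$ and $v_t$ nonpositive, so $z$ is nondecreasing. The coordinate $z_n$ remains zero up to the first step $t_n$ at which $\partial_{z_n}F\ne0$. By (F2), $z_{n-1}>2$ at that step, and hence afterwards. This completes the induction. It also gives $t_1<t_2<\cdots$ and $(-1)^ny_{t_n}>0$.

Suppose $z_N>0$ at some step $t\le T_*$. Then $y$ has taken $N$ strictly alternating signs. Consider any recursion $w_t=\beta_tw_{t-1}+b_t$ with $\beta_t\ge0$, started at zero. It can pass from a nonpositive to a positive value only at a step with $b_t>0$, and symmetrically for the other sign. We apply this first to $y$, and then to the sum of the lever entries of $v_t$. It follows that $N$ lever messages of alternating signs were sent before step $t$. By (11), $t>(N-1)\tau=T_*$, a contradiction.

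Thus $z_N=0$ up to step $T_*$, and (F3) gives $\|\nabla f(x_t)\|\ge2\varepsilon$. We have proved the following.

**Theorem 1.** *Assume (9). There are an $L$-smooth $f$ with initial gap at most $\Delta$, and noise in the Gaussian model with total variance $\sigma^2$, such that for every rule (8):*

1. *every $u_t^p$ satisfies (3);*
2. *with probability at least $0.9$,*
$$\|\nabla f(x_t)\|\ge2\varepsilon\quad\text{for all }t\le\frac{L\Delta\,\sigma}{C\sqrt\delta\,\varepsilon^3}.$$

For $c\ge10$ and $\delta=2/c$, the instance satisfies the bound of Shi et al. at every step, because $1-2k/d\le(1-k/d)^2$. That bound is the only use their convergence argument makes of the shape. We do not claim that each realized $u_t^p$ has a bell-shaped histogram.

### 3.3 Dependence on the Shape of the Bell

The instance above has noiseless coordinates. We now fix arbitrary variances in the Gaussian model. Let $\bar\sigma=\sigma/\sqrt d$, and define

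$$\phi(s)=\frac{\#\{i:\sigma_i<s\bar\sigma\}}{d},\qquad D=\inf_{0<s\le1}\max\Big\{\frac{c}{s^2},\ \frac\sigma\varepsilon\sqrt{c\,\phi(s)}\Big\}. \tag{12}$$

The function $\phi$ counts the quiet coordinates, which form the peak of the histogram. We always have $c\le D\le\max\{c,\sigma\sqrt c/\varepsilon\}$.

**Cancellation across workers.** Run (2) with a constant learning rate. Fix $t$ and a coordinate $i$ with $\sigma_i>0$. Let $J_i^p$ be the set of steps before $t$ that follow worker $p$'s last selection of $i$, or all steps before $t$ if there was none. Then $e_{t,i}^p=\sum_{r\in J_i^p}g_{r,i}^p$.

Negate $g_{r,i}^p$ for all $r\in J_i^p$. This negates $e_{t,i}^p$ but changes no magnitude, selection, message or iterate up to time $t$. The $P$ maps obtained in this way are commuting involutions on the noisy gradient entries. They preserve Lebesgue measure, since they act as reflections on each region where the sets $J_i^p$ are fixed.

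The joint density of the noisy entries is a product of Gaussian factors with means $m_{r,i}$, and these means are unchanged. The $p$-th map therefore multiplies the density by $\exp(-2\Lambda_i^p)$, where

$$\Lambda_i^p=\sigma_i^{-2}\sum_{r\in J_i^p}m_{r,i}\,g_{r,i}^p.$$

Conditional on the orbit under these maps, the residuals $e_{t,i}^p$ are thus independent across $p$, with means $e_{t,i}^p\tanh\Lambda_i^p$. Consequently,

$$\mathbb E\,\bar e_{t,i}^{\,2}\le\frac1{P^2}\sum_p\mathbb E(e_{t,i}^p)^2+\frac1P\sum_p\mathbb E\big(e_{t,i}^p\tanh\Lambda_i^p\big)^2. \tag{13}$$

A coordinate with $\sigma_i\ge s\bar\sigma$ is selected often, which limits $\Lambda_i^p$. Appendix A.3 uses this to show that, for every $s\in(0,1]$, inequality (5) holds with

$$K=O\Big(\frac{c\log^2(2dPT)}{s^2}\Big),\qquad V=O\Big(c\,\sigma^2\Big[\frac1P+\phi(s)\Big]\log(2dPT)\Big). \tag{14}$$

Substituting into (6) and optimizing over $s$ gives our upper bound.

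**Theorem 2.** *In the Gaussian model, TopK-SGD with a suitable constant learning rate reaches accuracy $\varepsilon$ in $T$ iterations whenever*

$$T\ge C\,\Gamma\left[\frac{\sigma^2}{P\varepsilon^2}+D\log^2(2dPT)\right].$$

**Starvation of quiet coordinates.** We next show that $D$ is necessary. Let $\ell=\log(3dP\sigma/\varepsilon)$, and order the deviations as $\sigma_{(1)}\ge\dots\ge\sigma_{(d)}$. Assume

$$k\ge C\ell,\qquad\sum_{n>16k}\sigma_{(n)}^2\ge\frac{\sigma^2}{2},\qquad D\ge C\ell^2c. \tag{15}$$

Since $\sum_{16k<n\le d}1/n\le\ell$, some $n>16k$ satisfies $n\sigma_{(n)}^2\ge\sigma^2/(2\ell)$. Let $A$ be the set of the $n$ noisiest coordinates.

Put $s=\sqrt{2c/D}$, $Q=\{i:\sigma_i<s\bar\sigma\}$ and $\theta=\sigma/\sqrt k$. The sets $A$ and $Q$ are disjoint because $s^2\le1/(2\ell)$. As $c/s^2<D$, definition (12) forces $\theta\sqrt{|Q|}/\varepsilon\ge D$. Take

$$f(x)=\frac L2\sum_{i\in Q}\Big(x_i-\frac{2\varepsilon}{L\sqrt{|Q|}}\Big)^2.$$

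Its initial gap is $2\varepsilon^2/L$, and its gradient norm stays at $2\varepsilon$ until a coordinate of $Q$ is sent.

Until then, each $i\in Q$ has drift at most $2\theta/D$ and deviation $\sigma_i<\theta\sqrt{2/D}$. There are at most $e^{2\ell}$ triples $(p,i,t)$ with $1\le t\le D$. With probability at least $0.95$, all the corresponding noise sums over the first $t$ steps have magnitude at most $\sigma_i\sqrt{12\ell t}$. On this event, as long as no coordinate of $Q$ has been sent,

$$(u_{t-1,i}^p)^2\le49\,\theta^2\ell\,t/D\qquad(i\in Q). \tag{16}$$

To bound the threshold, let $b=\min\{t,\lfloor n/(8k)\rfloor\}$. Condition on the past before step $t-b$. The variables $e_{t-b,i}^p+\sum_{r=t-b}^{t-1}\xi_{r,i}^p$, for $i\in A$, are then independent. Each exceeds $\sigma_{(n)}\sqrt b$ in magnitude with probability at least $0.317$. By Hoeffding's inequality, at least $n/4$ of them do so, except with probability $e^{-k/8}$.

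At most $kb\le n/8$ coordinates were selected in the meantime. Hence more than $k$ entries of $u_{t-1}^p$ have square larger than

$$\sigma_{(n)}^2b\ge\frac{\theta^2}{32\ell}\min\{t/c,1\}. \tag{17}$$

Since $PD\le e^\ell$, this holds for all $p$ and $t\le D$ with probability at least $0.95$. By (15), the bound (17) dominates (16) for all $t\le D/(C\ell^2)$. With probability at least $0.9$, no coordinate of $Q$ is sent during that time.

The statistical term follows from the usual testing argument. Take $f(x)=\frac L2\|x-x^*\|^2$, where $Lx_i^*=\pm4\varepsilon\sigma_i/\sigma$ with independent random signs. Each stochastic gradient reveals one Gaussian sample with mean $Lx^*$. If $PT\le\sigma^2/(16\varepsilon^2)$, any estimator misses each nonzero sign with probability at least $\Pr(G>1)>0.15$. Then $\mathbb E\|\nabla f(\hat x)\|^2\ge0.15\cdot16\varepsilon^2>\varepsilon^2$. Together, the two instances give the following.

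**Theorem 3.** *Fix variances in the Gaussian model that satisfy (15). For every rule (8), there is an $L$-smooth convex quadratic, with initial gap at most $\Delta$ and PL constant $\mu=L$, on which reaching accuracy $\varepsilon$ requires*

$$T=\Omega\Big(\frac{\sigma^2}{P\varepsilon^2}+\frac D{\ell^2}\Big).$$

When $L/\mu=O(1)$, the factor $\Gamma$ is logarithmic. Under (15), Theorems 2 and 3 then match up to logarithms, separately for each list of variances.

## 4 Comparisons

### 4.1 Convergence Performance in the Worst Case

Arjevani et al. (2023) proved the following for $\varepsilon^2\le L\Delta/C$. In sufficiently high dimension, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ stochastic gradients of variance $\sigma^2$ to reach accuracy $\varepsilon$ in the worst case. Embedding their instance in $\lfloor k/\delta\rfloor$ coordinates makes (3) automatic.

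We combine this with Theorem 1 and (4), noting that the middle term of (4) dominates the last under (9). For sufficiently large $k$, the worst-case complexity of TopK-SGD over bounded-variance problems satisfying (3) is therefore, under (9),

$$\Theta\!\left(\frac{L\Delta\,\sigma^2}{P\varepsilon^4}+\frac{L\Delta\,\sigma}{\sqrt\delta\,\varepsilon^3}\right). \tag{18}$$

**Catch-up time.** Normalize $L\Delta=\sigma^2$, and let $\varepsilon^2\le\sigma^2/P$ in addition to (9). The ratio of (18) to the complexity of Dense-SGD is $\Theta(1+P\varepsilon/(\sigma\sqrt\delta))$. It is bounded exactly when $\varepsilon=O(\sigma\sqrt\delta/P)$, that is, for runs of $\Omega(P^3/\delta^2)$ iterations. By (7), order $Pc^2$ iterations suffice for RandK-SGD to catch up.

**Separation on one instance.** Let $P\ge C$ and $\varepsilon^2=\sigma^2/(Pc)$ in Theorem 1. On that instance, RandK-SGD needs $O(cL\Delta/\varepsilon^2)$ iterations, so

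$$\frac{T_{\mathrm{TopK}}}{T_{\mathrm{RandK}}}=\Omega\Big(\sqrt{\frac{P}{c\,\delta}}\Big).$$

At $\delta=2/c$, this is $\Omega(\sqrt P)$. Even if $\mathrm{Top}_k$ keeps a fifth of the squared norm at every step, RandK-SGD can be faster once $P\ge Cc$.

### 4.2 Scaling Efficiency for Different Histograms

Consider the Gaussian model with $L/\mu=O(1)$, and let $P_0=\sigma^2/(c\varepsilon^2)\ge1$. Up to logarithms, TopK-SGD has linear speedup for $P\le\sigma^2/(\varepsilon^2D)$ by Theorem 2. Under (15), further workers do not help in the worst case, by Theorem 3.

If $\phi(s)=\Theta(s^\alpha)$ for $P_0^{-1/(4+\alpha)}\le s\le1$, balancing the two terms of (12) gives $D=\Theta(cP_0^{2/(4+\alpha)})$. Table 1 lists the resulting limits.

**Table 1.** Number of workers with linear speedup, up to logarithms. The last three rows are tight under (15).

| Method | Noise | Workers |
|---|---|---|
| RandK-SGD | any | at least $P_0$ |
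| TopK-SGD | equal variances (Gaussian histogram) | at least $P_0$ |
| TopK-SGD | $\phi(s)=\Theta(s^\alpha)$ | $P_0^{(2+\alpha)/(4+\alpha)}$ |
| TopK-SGD | Laplace histogram | $P_0^{2/3}$ |
| TopK-SGD | a constant share of noiseless coordinates | $P_0^{1/2}$ |

For the Laplace row, take $\sigma_i^2\propto\log((d+1)/i)$. The variances are asymptotically exponentially distributed, so the histogram converges to a Laplace law. Here $\phi(s)=\Theta(s^2)$ for $s\ge C/\sqrt d$. The second condition of (15) holds for $c\ge100$ and large $d$, and the third holds for $P_0\ge C\ell^6$.

At $c=1000$, the ratio used by Shi et al., $\mathrm{Top}_k$ keeps about $1.3\%$ of the squared norm of a long Gaussian vector and about $3.2\%$ of a Laplace one. The histogram with the better one-step contraction thus has the worse scaling.

## 5 Conclusion

We proved that the $P$-independent noise term in the guarantee for TopK-SGD is necessary for $\delta\le1/5$, small $\varepsilon$ and large $k$, even with Gaussian noise and identical workers. A larger contraction factor in this range cannot by itself show that TopK-SGD is at least as fast as RandK-SGD for all numbers of workers. In the Gaussian model, we traced the loss of scalability to the low-variance coordinates at the peak of the bell.

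These are worst-case results with unoptimized constants, and they do not contradict the experiments of Shi et al. They concern the update (8), and do not cover momentum or varying learning rates applied before compression. For general variances, we proved that $D$ is necessary on well-conditioned problems. Whether the product $\Gamma D$ is necessary on general non-convex problems remains open.

## A Appendix

### A.1 Proof of Bounds (4), (6) and (7)

The virtual iterate $\tilde x_t=x_t-\eta\bar e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\frac\eta P\sum_pg_t^p$. Let $\Delta_t=\mathbb Ef(\tilde x_t)-\inf f$. By smoothness,

$$2\langle\nabla f(\tilde x_t),m_t\rangle\ge\|\nabla f(\tilde x_t)\|^2+\|m_t\|^2-L^2\eta^2\|\bar e_t\|^2.$$

For $\eta\le1/(2L)$, the descent lemma and the PL inequality then give

$$\Delta_{t+1}\le(1-\eta\mu)\Delta_t-\frac\eta4\mathbb E\|m_t\|^2+\frac{L\eta^2\sigma^2}{2P}+\frac{L^2\eta^3}{2}\mathbb E\|\bar e_t\|^2.$$

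Choose

$$\eta=\frac1L\min\Big\{\frac1{3K},\frac{P\varepsilon^2}{12\sigma^2},\frac{\varepsilon}{4\sqrt V}\Big\},\qquad w_t=(1-\eta\mu)^{-t-1},\qquad W=\sum_{t<T}w_t.$$

Since $\eta\mu\le1/(3K)$, we have $\sum_{t>r}w_t(1-1/K)^{t-1-r}\le2Kw_r$. Multiply the descent inequality by $w_t$, sum over $t<T$, and apply (5). This yields

$$\frac1W\sum_{t<T}w_t\,\mathbb E\|m_t\|^2\le\frac{8\Delta}{\eta W}+\frac{4L\eta\sigma^2}{P}+4L^2\eta^2V.$$

We have $W=T$ if $\mu=0$, and $W\ge(e^{\eta\mu T}-1)/(\eta\mu)$ otherwise. For $T\ge24\Gamma/(L\eta)$, each term on the right is thus at most $\varepsilon^2/3$. Returning $x_t$ with probability $w_t/W$ proves (6).

Under (3), Young's inequality gives

$$\mathbb E\|e_{t+1}^p\|^2\le(1-\delta)\big(\mathbb E\|e_t^p+m_t\|^2+\sigma^2\big)\le(1-\tfrac\delta2)\mathbb E\|e_t^p\|^2+\tfrac2\delta\mathbb E\|m_t\|^2+\sigma^2.$$

Unrolling and averaging over $p$ gives (5) with $K=2/\delta$ and $V=2\sigma^2/\delta$. This proves (4).

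For RandK-SGD, the residual is linear in the gradients once the index sets are fixed. Split it into a part driven by $m$ and a part driven by $\xi$. The first part obeys the last recursion with $\delta=1/c$ and $\sigma=0$. Given the index sets, the second part, averaged over workers, is a sum of martingale differences. An entry of $\xi_r^p$ survives to time $t$ with probability $(1-1/c)^{t-r}$, so this average has second moment at most $c\sigma^2/P$. Hence (5) holds with $K=4c$ and $V=2c\sigma^2/P$. Since $\sqrt V/\varepsilon\le c+\sigma^2/(P\varepsilon^2)$, bound (7) follows. ∎

### A.2 Proof of Properties (F1)–(F3)

Fix a $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. For scalars $w$ and $\zeta$, define

$$q(w,\zeta)=\tfrac12\psi\big(\tfrac{w+3}4\big)+\tfrac12\psi(w)\,\psi\big(\tfrac{\zeta+1}2\big)\in[0,1],$$

$$A(\zeta)=\psi(\zeta)+\psi(\zeta/4),\qquad B(w,\zeta)=(1-\psi(\zeta))\,q(w,\zeta),\qquad\Phi=A+B.$$

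With $z_0=3$, let

$$\kappa(z)=\sum_{n=1}^N\psi(z_{n-1}-1)\big(1-\psi(z_n-1)\big),\qquad\chi(z)=1-\psi(\kappa(z)-2),$$

$$F(y,z)=\sqrt{1+y^2}-\sum_{n=1}^N\psi(z_{n-1}-2)\Big[A(z_n)+\chi(z)\,B\big((-1)^ny,z_n\big)\Big].$$

The cutoff $\chi$ prevents many links from interacting with $y$ at once.

**(F1).** We have $F(0)\le1$ and $F\ge1-3N$. Both $\kappa$ and the sum of the $A$-terms have tridiagonal Hessians with bounded entries, and hence with bounded operator norm. Since $\kappa\ge0$, it follows that $\|\nabla\kappa\|^2=O(\kappa)$. The cutoff $\chi$ vanishes with all its derivatives where $\kappa\ge3$. Its gradient and Hessian are therefore bounded everywhere.

The term $\psi(z_{n-1}-2)B((-1)^ny,z_n)$ vanishes with all its derivatives unless $z_{n-1}>2$ and $z_n<1$. In that case, the $n$-th summand of $\kappa$ equals $1$. So at most two such terms are active where $\kappa<3$, and their sum has bounded value, gradient and Hessian there. The product rule now bounds $\|\nabla^2F\|$ and $|\partial_yF|$ independently of $N$.

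**(F2).** A point of $\mathcal S$ consists of entries larger than $2$, then at most one entry in $(0,2]$, then zeros. Thus $\kappa\le1$ on $\mathcal S$, and $\chi=1$ in a neighborhood of $\mathcal S$. There,

$$-\partial_{z_n}F=\psi(z_{n-1}-2)\,\partial_\zeta\Phi\big((-1)^ny,z_n\big)+\psi'(z_n-2)\,\Phi\big((-1)^{n+1}y,z_{n+1}\big),$$

where the second term is absent for $n=N$. Both terms are nonnegative, because $\Phi\ge0$ and

$$\partial_\zeta\Phi=\tfrac14\psi'(\zeta/4)+\psi'(\zeta)(1-q)+(1-\psi(\zeta))\,\partial_\zeta q\ge0.$$

At $z_n=0$, we obtain $-\partial_{z_n}F=\frac14\psi'(\frac12)\,\psi(z_{n-1}-2)\,\psi((-1)^ny)$. This is nonzero only if $z_{n-1}>2$ and $(-1)^ny>0$.

**(F3).** Let $n\ge1$ be the first index with $z_n<3$, and put $w=(-1)^ny$. Then $|\partial_{z_n}F|\ge\partial_\zeta\Phi(w,z_n)$. If $z_n\ge1$, this is at least $\min_{1\le\zeta\le3}\frac14\psi'(\zeta/4)>0$.

If $z_n\in[0,1]$, only link $n$ depends on $y$, and

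$$|\partial_yF|=\Big|\frac{w}{\sqrt{1+w^2}}-\partial_w\Phi(w,z_n)\Big|.$$

For $|w|\ge3$, we have $\partial_w\Phi=0$, so this expression exceeds $0.9$.

On $[-3,3]\times[0,1]$, the expression has no common zero with $\partial_\zeta\Phi$. Indeed, $\partial_\zeta\Phi=0$ forces $z_n=0$ and $w\le0$. The quantity inside the absolute value is then negative, because $\partial_w\Phi\ge0$ everywhere and $\partial_w\Phi(0,0)>0$. Compactness gives a positive lower bound on $\|\nabla F\|$ that depends only on $\psi$. ∎

### A.3 Proof of Bound (14)

Fix $t<T$ and one worker, and drop the index $p$. Steps with negative indices are omitted from all windows. Set

$$\lambda=\lceil20\log(2dPT)\rceil,\qquad h=\lceil2c\rceil,\qquad b=\lceil100\lambda h/s^2\rceil,\qquad H=\lambda b.$$

**Size of a residual entry.** Consider a window $[r-h,r)$. Let $\omega_i^2$ be the maximum of $\sum_I(\sum_{j\in I}g_{j,i})^2$ over families of disjoint subintervals $I$ of the window. We claim that

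$$|e_{r,i}|\le\omega_i+\|\omega\|/\sqrt d.$$

This is immediate if $r<h$. Otherwise the window contains $kh\ge2d$ selections, and at least $d$ of them repeat a coordinate already selected in the window. The values of these repeats are gradient sums over disjoint subintervals, so their squares total at most $\|\omega\|^2$. One of them therefore has magnitude at most $\|\omega\|/\sqrt d$, and so does every residual entry just after that step. From then on, coordinate $i$ either accumulates one interval sum or restarts from zero. This proves the claim.

Define

$$Z=\max_{i:\sigma_i>0}\ \max_{I\subset[0,T)}\frac{(\sum_{r\in I}\xi_{r,i})^2}{\sigma_i^2|I|},\qquad M_i=\sum_{r\in[t-2H,t)}|m_{r,i}|,\qquad R_i=M_i+\frac{\|M\|}{\sqrt d},$$

where $I$ ranges over nonempty intervals. Since $\Pr(Z>x)\le2dT^2e^{-x/2}$, we have $\mathbb EZ^2=O(\lambda^2)$ and $\Pr(Z>\lambda)\le\frac12P^{-2}$. For windows inside $[t-2H,t)$, we have $\omega_i\le\sigma_i\sqrt{Zh}+M_i$. Hence

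$$|e_{r,i}|\le(\sigma_i+\bar\sigma)\sqrt{Zh}+R_i\quad(t-H\le r\le t),\qquad\|R\|^2\le8H\sum_{r\in[t-2H,t)}\|m_r\|^2. \tag{19}$$

In particular,

$$\mathbb E\|e_t\|^2\le C\lambda c\sigma^2+2\mathbb E\|R\|^2,\qquad\sum_{i:\sigma_i<s\bar\sigma}\mathbb Ee_{t,i}^2\le C\lambda c\sigma^2\phi(s)+2\mathbb E\|R\|^2. \tag{20}$$

**Time since the last selection.** Suppose $\sigma_i\ge s\bar\sigma$, and put $a_i=2\sigma_i\sqrt{\lambda h}/s$. Then $(\sigma_i+\bar\sigma)\sqrt{\lambda h}\le a_i$ and $5a_i\le\sigma_i\sqrt b$.

If $t\ge H$, split $[t-H,t)$ into $\lambda$ blocks of length $b$. Let $\mathcal B_i$ be the event that $Z>\lambda$, or that $t\ge H$ and every block has noise sum of magnitude at most $\sigma_i\sqrt b$ in coordinate $i$. Then $\Pr(\mathcal B_i)\le\frac12P^{-2}+0.69^\lambda\le P^{-2}$. By (19) and Cauchy–Schwarz,

$$\mathbb E[e_{t,i}^2\mathbf 1_{\mathcal B_i}]\le C\lambda c(\sigma_i+\bar\sigma)^2/P+2\mathbb ER_i^2.$$

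Outside $\mathcal B_i$, there are two cases.

- If $R_i>a_i$, then $|e_{t,i}|\le2R_i$.
- If $R_i\le a_i$, then $|e_{r,i}|\le2a_i$ for $t-H\le r\le t$, and $J_i\subset[t-H,t)$. The inclusion is trivial for $t<H$. For $t\ge H$, if $i$ were never selected in this window, every block would have noise sum at most $4a_i+M_i\le\sigma_i\sqrt b$ in magnitude, and $\mathcal B_i$ would occur.

**The conditional mean.** Put

$$U_i=\sigma_i^{-2}\sum_{r\in[t-H,t)}m_{r,i}^2,\qquad X_i=\sigma_i^{-2}\max_{r'\le t}\Big|\sum_{r\in[t-H,r')}m_{r,i}\,\xi_{r,i}\Big|.$$

Doob's inequality gives $\mathbb EX_i^2\le4\mathbb EU_i$. In the second case above, $|\Lambda_i|\le2X_i+U_i$, so

$$\tanh^2\Lambda_i\le\min\{1,\Lambda_i^2\}\le8X_i^2+2U_i.$$

Combining $\mathcal B_i$ with the two cases,

$$\mathbb E(e_{t,i}\tanh\Lambda_i)^2\le C\lambda c(\sigma_i+\bar\sigma)^2/P+6\,\mathbb ER_i^2+136\,a_i^2\,\mathbb EU_i.$$

We insert this into (13) for the coordinates with $\sigma_i\ge s\bar\sigma$, and use $\bar e_{t,i}^{\,2}\le\frac1P\sum_p(e_{t,i}^p)^2$ for the others. Since $a_i^2/\sigma_i^2\le H$, bounds (19) and (20) give

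$$\mathbb E\|\bar e_t\|^2\le C\lambda c\sigma^2\Big(\frac1P+\phi(s)\Big)+CH\sum_{r\in[t-2H,t)}\mathbb E\|m_r\|^2.$$

Take $K=2CH\ge4H$. Then $(1-1/K)^{2H}\ge1/2$, so (5) holds with the values in (14). ∎
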